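# Critical Points and the Bootstrap of Mass Volume Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how accurately the bootstrap can calibrate confidence bands for the Mass Volume (MV) curve of a scoring function. Clémençon and Thomas recommend resampling from a kernel estimate of the law of the scores. They prove the rate $(\log n/n)^{2/5}$ under smoothness conditions, and expect only $n^{-1/4}$ without smoothing. We show that this comparison is reversed for smooth multimodal densities in dimensions one and two. We first determine the limit of the smoothed bootstrap: it diverges on the line, converges to a wrong law in the plane, and is consistent from dimension three on. We next prove that the error of the naive bootstrap is a deterministic multiple of $n^{-1/4}$, up to a remainder of order $n^{-1/2}$ times a power of $\log n$. A sharp lower bound follows: in the presence of a secondary mode on the line or a saddle in the plane, no bandwidth, even one chosen by an oracle, does asymptotically better than zero. Finally, an extrapolation of two naive bootstraps is root-$n$ accurate up to logarithms, for every Lipschitz density without flat parts and in every dimension.

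## 1 Introduction

Monitoring systems, fraud screens and intrusion detectors commonly rank observations through a *scoring function*, low scores signalling anomalies. When no labels are available, such a ranking can be assessed by its *Mass Volume curve* (Clémençon and Jakubowicz, 2013; Clémençon and Thomas, 2018). This curve gives the volume of an upper level set of the score as a function of its probability, and the lowest possible curve is that of the density. Since the curve is estimated from data, it should come with a confidence band.

The empirical MV curve is a transformed quantile function, so the naive bootstrap is consistent for it (Bickel and Freedman, 1981). For a single quantile, this bootstrap has an error of order $n^{-1/4}$ (Singh, 1981; Falk and Reiss, 1989), which smoothing reduces (see also Hall et al., 1989). On these grounds Clémençon and Thomas (2018), like Bertail et al. (2008) for ROC curves, advocate a *smoothed* bootstrap. Their Theorem 2 bounds its error by $O((\log n/n)^{2/5})$. It assumes that the score has a $\mathcal C^3$ density and that the volume of a level set is a $\mathcal C^2$ function of the level.

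We ask how far this theorem extends, in particular to the optimal scoring function. Even for an analytic density, the volume of the level sets is singular at critical values; these are the singularities known in physics after Van Hove (1953). They cancel in the MV curve, but smoothing destroys the cancellation. We show that the smoothed bootstrap is then inconsistent in dimensions one and two. Our main result is that the smallest error over *all* bandwidths is then equivalent to $c\,n^{-1/4}$, and is attained asymptotically by not smoothing.

This requires the exact error of the naive bootstrap for a whole quantile curve, which to our knowledge has not been determined, and which does not follow from the case of one quantile. There the leading error is random and centred, and the coverage error is only $O(n^{-1/2})$ (Falk and Kaufmann, 1991). For a band, we find that the random error averages out and that a deterministic bias of the same order appears. We compute it by moving a boundary by a mean overshoot, an idea from corrected diffusion approximations (Siegmund, 1979; Gobet and Menozzi, 2010). Here the boundary is a rough random curve determined by the data. Being deterministic, the bias can be removed by extrapolation, in the manner of Bickel and Yahav (1988).

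Section 2 sets up the framework. Sections 3 and 4 treat the smoothed and the naive bootstrap respectively, and Section 5 gives the lower bound. Proofs are collected in the Appendix.

## 2 Background and Preliminaries

### 2.1 Framework and Notations

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$, and let $s\ge0$ be an integrable scoring function. Write $F_s$ for the distribution function (and the law) of $s(X_1)$, $F_s^\dagger$ for its quantile function, and $\lambda_s(z)$ for the Lebesgue measure of $\{s\ge z\}$. The MV curve is
$$M(\alpha)=\lambda_s\big(F_s^\dagger(1-\alpha)\big),\qquad 0<\alpha<1.$$

Let $K$ be a symmetric probability density of bounded variation supported in $[-1,1]$, such as the biweight kernel, and let $K_h=h^{-1}K(\cdot/h)$. Denote by $\widetilde F_0$ the empirical law of the scores, and set $\widetilde F_h=\widetilde F_0*K_h$ for $h>0$. Put
$$z_h(\alpha)=\widetilde F_h^\dagger(1-\alpha),\qquad M_h=\lambda_s\circ z_h .$$
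Thus $M_0$ is the empirical MV curve. Let $M_h^{Boot}$ be the empirical MV curve of $n$ scores drawn from $\widetilde F_h$, and let $r^*_{n,h}=\sqrt n(M_h^{Boot}-M_h)$.

Fix $I=[\varepsilon,1-\varepsilon]$ with $0<\varepsilon<1/2$, and define
$$T_n=\sqrt n\sup_I|M_0-M|,\qquad T^*_{n,h}=\sup_I|r^*_{n,h}|,$$
$$G_n(t)=\mathbb P(T_n\le t),\qquad G^*_{n,h}(t)=\mathbb P^*(T^*_{n,h}\le t),\qquad \Delta_n(h)=\|G^*_{n,h}-G_n\|_\infty ,$$
where $\mathbb P^*$ is probability given the data. The band of level $1-\eta$ has centre $M_0$ and radius $\nu/\sqrt n$, where $\nu$ is the $(1-\eta)$-quantile of $G^*_{n,h}$. For $h>0$ this is Algorithm 1 of Clémençon and Thomas (2018), and $\Delta_n(h)$ is the quantity they bound. The case $h=0$ is the naive bootstrap.

We write $x\preceq y$ or $x=\widetilde O(y)$ when $|x|\le Cy\log^Cn$. The positive constants $C,c$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$.

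### 2.2 Regularity of the Optimal MV Curve

The analysis of the naive bootstrap needs a single assumption, which bears on the curve alone.

**(A1)** $M$ has a positive Lipschitz derivative on a neighbourhood of $I$.

Under (A1), set $Z=M'B$, where $B$ is a Brownian bridge, and $G(t)=\mathbb P(\sup_I|Z|\le t)$. Let also $Q^*(\alpha)=F_f^\dagger(1-\alpha)$.

**Proposition 1** (Lipschitz densities). *If $f$ is Lipschitz and $f(X_1)$ has no atoms, then $s=f$ satisfies (A1), with $M'=1/Q^*$.*

Our lower bounds hold for generic smooth densities, to which Proposition 1 applies.

**(A2)** $s=f$, and $f$ is Lipschitz and $\mathcal C^\infty$. Its critical points in $\{f>0\}$ are nondegenerate and have distinct values. The values $Q^*(\varepsilon)$ and $Q^*(1-\varepsilon)$ are regular.

We call $\alpha\in I$ a *critical mass* if $Q^*(\alpha)$ is a critical value of $f$. Critical masses are finite in number and interior to $I$. The global maximum of $f$ does not produce one.

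**Example 1** (Gaussian mixture). Take a mixture, with unequal weights, of two well separated Gaussian laws with identity covariance. For all small $\varepsilon$, (A2) holds and there are two critical masses. One comes from the lower mode. The other comes from the antimode if $d=1$, and from the saddle if $d\ge2$.

## 3 The Smoothed Bootstrap at Critical Levels

Under (A2), let $\ell=-\lambda_f'$. The score has density $f_s(z)=z\ell(z)$, and $M'=(\ell/f_s)\circ Q^*$. The singularities of the numerator and the denominator cancel. The smoothed bootstrap regularizes the denominator only, with the following consequences.

**Theorem 1** (Limit of the smoothed bootstrap). *Suppose that (A2) holds. Almost surely, the following is true for every sequence $h=h_n>0$ tending to $0$. In (i) and (ii) we assume that $\log(1/h)/\log n\to\beta\in[0,1/2)$.*

*(i) If $d\ge3$, or if there is no critical mass, then $\Delta_n(h)\to0$.*

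*(ii) If $d=2$, then $T^*_{n,h}$ converges in conditional law to $\sup_I\Lambda|Z|$, where*
$$\Lambda(\alpha)=\begin{cases}1&\text{if }Q^*(\alpha)\text{ is a regular value},\\ 2c_1/(c_1+c_2)&\text{if it is the value of a local extremum},\\ 1/(2\beta)&\text{if it is the value of a saddle}.\end{cases}$$
*Here $c_1>c_2>0$ are the one-sided limits of $f_s$ at $Q^*(\alpha)$, and $1/0=\infty$. If there is a critical mass, then $\limsup_n G^*_{n,h}(t)<G(t)$ for every $t>0$.*

*(iii) If $d=1$, there is a critical mass and $nh\to\infty$, then $G^*_{n,h}(t_n)\to0$ whenever $t_n=o((nh)^{1/4})$. In particular $\Delta_n(h)\to1$.*

With the recommended bandwidth $h\asymp(\log n/n)^{1/5}$, a saddle in the plane multiplies the local fluctuation by $5/2$, whatever the density. On the line, the band is too wide by a factor of order at least $n^{1/5}$.

**Remark 1** (Scope). This does not contradict Theorem 2 of Clémençon and Thomas (2018). It shows that their conditions on $f_s$ and $\lambda_s$ cannot be replaced by smoothness of $f$ and $s$. Moreover, the proof of (iii) only uses that $\{|f-q|\le r\}$ has volume of order $\sqrt r$ at the level $q$ concerned. It therefore applies in any dimension to a radial density with a nondegenerate ring-shaped secondary mode.

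## 4 The Naive Bootstrap

### 4.1 An Expansion of the Error

Let $N$ and $W$ be independent Brownian motions. Let $S(u)=W(u+1)-W(u)$ be the Slepian process, and put
$$\tau_x=\inf\{u\ge0:\ N(u)+S(u)\ge x\}.$$

**Proposition 2** (The overshoot constant). *The limit $\kappa=\lim_{x\to\infty}\mathbb E\,S(\tau_x)$ exists, and $1/8<\kappa<\infty$. For $x,y\ge0$,*
$$\mathbb P(|S(\tau_x)|>y)\le C(1+x)e^{-cy^2},\qquad |\mathbb E\,S(\tau_x)-\kappa|\le Ce^{-cx^2}.$$

The law of the data enters through the function
$$\Psi(t)=\lim_{w\downarrow0}\frac1w\Big\{G(t)-\mathbb P\big(|Z|\le t-w\sqrt{M'}\text{ on }I\big)\Big\}.$$
Derivatives of this kind are studied for $\mathcal C^2$ boundaries by Liang and Borovkov (2024). We prove directly that the limit exists under (A1).

**Theorem 2** (Exact error of the naive bootstrap). *Under (A1), the function $t\mapsto\sqrt t\,\Psi(t)$ is positive, continuous and bounded on $(0,\infty)$. We have $\|G_n-G\|_\infty=\widetilde O(n^{-1/2})$ and, w.o.p.,*
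$$\sup_{t>0}\Big|G^*_{n,0}(t)-G_n(t)+\kappa\sqrt t\,\Psi(t)\,n^{-1/4}\Big|=\widetilde O(n^{-1/2}).$$

The proof applies to any quantile function satisfying (A1).

**Corollary 1** (Overcoverage). *Under (A1), let $G(t_\eta)=1-\eta$. The naive band has coverage probability*
$$1-\eta+\kappa\sqrt{t_\eta}\,\Psi(t_\eta)\,n^{-1/4}+o(n^{-1/4}).$$

### 4.2 Removing the Bias

The bias doubles when the sample size is divided by 16. Let $m=\lfloor n/16\rfloor$, compute $G^*_{m,0}$ from the first $m$ observations, and set
$$\overline G_n=2G^*_{n,0}-G^*_{m,0},\qquad \overline\nu=\inf\{t:\overline G_n(t)\ge1-\eta\}.$$

**Corollary 2** (Extrapolated bootstrap). *Under (A1), $\|\overline G_n-G_n\|_\infty=\widetilde O(n^{-1/2})$ w.o.p. The band of radius $\overline\nu/\sqrt n$ has coverage probability $1-\eta+\widetilde O(n^{-1/2})$.*

This improves on $(\log n/n)^{2/5}$ without any bandwidth, and it covers all the densities of Theorem 1.

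## 5 A Lower Bound for All Bandwidths

Theorem 1 leaves open the possibility that a very small bandwidth avoids the singularities and still reduces the bias of Theorem 2. The next result excludes this, even at the level of constants.

**Theorem 3** (No bandwidth beats zero). *Suppose that (A2) holds. Assume that either $d=1$ and there is a critical mass, or $d=2$ and some critical mass comes from a saddle. Then, for every sequence $\overline h_n\downarrow0$, almost surely*
$$\lim_{n\to\infty}n^{1/4}\inf_{0\le h\le\overline h_n}\Delta_n(h)=\lim_{n\to\infty}n^{1/4}\Delta_n(0)=\kappa\sup_{t>0}\sqrt t\,\Psi(t)\in(0,\infty).$$

The infimum is taken sample by sample. The bound therefore applies to every selection rule with vanishing bandwidth, including rules that know $f$.

## 6 Conclusion

For the multimodal densities of Theorem 3, the best rate that the smoothed bootstrap can reach is $n^{-1/4}$, and the bandwidth usually recommended makes it inconsistent. The naive bootstrap depends only on the regularity of the MV curve itself, and its leading error can be removed. We have not optimized the powers of $\log n$, found a closed form for $\kappa$, or determined the best rate of the smoothed bootstrap when $d\ge3$.

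## Appendix A. Proofs

### A.1 Preliminaries

We use three classical facts.

- **(F1)** The uniform empirical process can be coupled with a Brownian bridge at uniform distance $O(n^{-1/2}\log^2n)$ w.o.p. (Komlós et al., 1975). So can the uniform quantile process (Csörgő and Révész, 1978).
- **(F2)** If $P_n$ is the empirical measure of a law $P$ on $\mathbb R$, then w.o.p., for all intervals $A$,
$$|P_n(A)-P(A)|\le C\log n\sqrt{P(A)/n}+C(\log^2n)/n.$$
This follows from Bernstein's inequality and a union bound.
- **(F3)** W.o.p., a Brownian motion or bridge on a bounded interval oscillates by at most $C\sqrt x\log n$ on every subinterval of length $x\ge1/n$.

Write $s(X_i)=F_s^\dagger(1-U_i)$ with $U_i$ i.i.d. uniform. Then $M_0(\alpha)=M(U_{(\lfloor n\alpha\rfloor+1)})$. In the same way,
$$r^*_{n,h}(\alpha)=\sqrt n\big\{M_h\big(\alpha+u_n(\alpha)/\sqrt n\big)-M_h(\alpha)\big\},\tag{1}$$
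where $u_n(\alpha)=\sqrt n(U^*_{(\lfloor n\alpha\rfloor+1)}-\alpha)$ is built from a new uniform sample.

*Proof of Proposition 1.* The set $\{f\ge z-r\}$ contains the $r/\mathrm{Lip}(f)$-neighbourhood of $\{f\ge z\}$. By the Brunn–Minkowski inequality, $\lambda_f(z-r)^{1/d}\ge\lambda_f(z)^{1/d}+cr$. On a compact subset of $(0,\max f)$ this gives
$$\lambda_f(z-r)-\lambda_f(z)\ge cr,\qquad F_f(z)-F_f(z-r)\ge cr.\tag{2}$$
Hence $Q^*$ is positive and locally Lipschitz on $(0,1)$. For $\alpha<\alpha'$, the region between the levels $Q^*(\alpha')$ and $Q^*(\alpha)$ has probability $\alpha'-\alpha$. Its volume therefore lies between $(\alpha'-\alpha)/Q^*(\alpha)$ and $(\alpha'-\alpha)/Q^*(\alpha')$. This gives $M'=1/Q^*$, as in Proposition 2 of Clémençon and Thomas (2018). ∎

Under (A2) and (F2), it follows that, uniformly on a neighbourhood of $I$,
$$|z_h-z_0|\le h,\qquad |z_h-Q^*|\le h+\widetilde O(n^{-1/2}).\tag{3}$$

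### A.2 Proof of Theorem 1

We need two lemmas. The first is proved in Appendix B.

**Lemma 1.** *Under (A2), $\ell$ is smooth at regular values and bounded below on compact subsets of $(0,\max f)$. Near a critical value $q\in(0,\max f)$, with $y=z-q$:*

- *If $d=1$, then $\ell(z)=c|y|^{-1/2}+O(1)$ on one side of $q$, and $\ell(z)=O(1)$ on the other.*
- *If $d=2$, then $|\ell'(z)|\le C/|y|$. At an extremum, $\ell$ has distinct finite one-sided limits. At a saddle, $\ell(z)=c\log(1/|y|)+c_0+O(\sqrt{|y|})$ for some $c_0\in\mathbb R$.*
- *If $d\ge3$, then $\ell$ is continuous.*

**Lemma 2.** *Let $z'<z''$ satisfy $\lambda_s(z')-\lambda_s(z'')>t/\sqrt n$. Put $\alpha_1=1-\widetilde F_h(z'')-1/n$ and $\alpha_2=1-\widetilde F_h(z')$, and suppose that both lie in $I$. Then $T^*_{n,h}\le t$ implies*
$$u_n(\alpha_1)<\sqrt n(\alpha_2-\alpha_1)\quad\text{and}\quad u_n(\alpha_2)>-\sqrt n(\alpha_2-\alpha_1).$$

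*Proof.* We have $M_h\le\lambda_s(z'')$ on $(0,\alpha_1]$ and $M_h\ge\lambda_s(z')$ on $[\alpha_2,1)$. Now apply (1). ∎

Fix a data sequence for which (F2) holds for all large $n$. By the Borel–Cantelli lemma almost every sequence qualifies, and the condition does not involve $h$. The arguments below also apply along subsequences.

*Assertions (i) and (ii).* Let $\widetilde f$ be the density of $\widetilde F_h$, and let $\overline f=f_s*K_h$. Integration by parts gives $\|\widetilde f-\overline f\|_\infty\le Ch^{-1}\|\widetilde F_0-F_s\|_\infty$, which tends to $0$ because $\beta<1/2$. By (3) and Lemma 1, $M_h$ is absolutely continuous near $I$ and, uniformly,
$$M_h'=(\ell/\widetilde f)\circ z_h=(1+o(1))\,(R_n\circ z_h)/Q^*,\qquad R_n=f_s/\overline f .$$

Fix $\alpha\in I$, and put $q=Q^*(\alpha)$ and $r_n=n^{-1/2}\log^{-2}n$. We claim the following.

(a) If $z\to q$ as $n\to\infty$ while staying at distance at least $r_n$ from the critical values, then $\limsup R_n(z)\le\Lambda(\alpha)$.

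(b) On one side of $q$, $R_n(z)\to\Lambda(\alpha)$ uniformly for $n^{-1/2}\le|z-q|\le n^{-1/2}\log n$.

Both are clear if $f_s$ is continuous at $q$. Suppose that $f_s$ jumps at $q$. On the side of the larger limit $c_1$, the symmetry of $K$ gives $\overline f\ge(c_1+c_2)/2+o(1)$, with equality when $|z-q|=o(h)$. On the other side $R_n\le1+o(1)$. At a saddle, we use $\int K(v)\log|y+hv|\,dv=\log(h\vee|y|)+O(1)$ to obtain
$$R_n(q+y)\sim\frac{\log|y|}{\log(h\vee|y|)}.$$
This proves (a) and (b) in all cases.

By Skorokhod's representation we may suppose that $u_n\to B$ uniformly. By (1), $r^*_{n,h}(\alpha)$ is $\sqrt n$ times the integral of $M_h'$ from $\alpha$ to $\alpha+u_n(\alpha)/\sqrt n$. Levels within $r_n$ of a critical value contribute $O(\sqrt n\,r_n\log n)=o(1)$ to it. Hence (a) gives
$$\limsup|r^*_{n,h}(\alpha_n)|\le\Lambda(\alpha)|Z(\alpha)|\quad\text{whenever }\alpha_n\to\alpha.$$
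The levels in (b) correspond to an interval of masses that shrinks to $\alpha$ and is much longer than $n^{-1/2}$. If $\alpha$ is interior to $I$ and $\alpha_n$ is the midpoint of this interval, then $|r^*_{n,h}(\alpha_n)|\to\Lambda(\alpha)|Z(\alpha)|$. By compactness, $T^*_{n,h}\to\sup_I\Lambda|Z|$.

In case (i), $\Lambda\equiv1$. Since $G$ is continuous and $G_n\to G$ (see A.3), we get $\Delta_n(h)\to0$. If $d=2$ and $\alpha_0$ is a critical mass, the event $\{\sup_I|Z|<t<\Lambda(\alpha_0)|Z(\alpha_0)|\}$ has positive probability, because $Z$ has full support in $\mathcal C(I)$. This completes (ii).

*Assertion (iii).* Let $\alpha_0$ be a critical mass and $q=Q^*(\alpha_0)$. For small $r$, the volume and the probability of $\{|f-q|\le r\}$ are of order $\sqrt r$. By (F2), $\widetilde F_0([q-2h,q+2h])\le C\sqrt h$. Hence $\widetilde f\le Ch^{-1/2}$ on $[q-h,q+h]$.

We may assume that $t_n\ge1$. Take $r=Ct_n^2/n$, with $C$ so large that $\lambda_f(q-r)-\lambda_f(q+r)>t_n/\sqrt n$. Then $r=o(\sqrt{h/n})=o(h)$, so $\widetilde F_h([q-r,q+r])=o(n^{-1/2})$. Lemma 2 yields
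$$G^*_{n,h}(t_n)\le\mathbb P^*\big(u_n(\alpha_1)<o(1),\ u_n(\alpha_2)>-o(1)\big),$$
with $\alpha_1,\alpha_2\to\alpha_0$. The right-hand side tends to $\mathbb P(B(\alpha_0)=0)=0$. ∎

### A.3 Proof of Theorem 2

**Sketch of proof.** On the volume scale, $\{T^*_{n,0}\le t\}$ is essentially the event that a diffusion stays in a corridor whose walls carry Slepian noise coming from the data. This noise has the same effect as moving both walls inwards by a fixed amount (Lemma 4). Lemmas 3 to 5 and Proposition 2 are proved in Appendix B.

Near $M(I)$, let $H=M^{-1}$ and $\rho=H'$. The function $\rho$ is positive and Lipschitz. Put
$$Y(v)=B(H(v))/\sqrt{\rho(v)},\qquad g=t\sqrt\rho .$$
Then $dY=bY\,dv+dN$, where $N$ is a Brownian motion and $b=-\rho/(1-H)-\rho'/(2\rho)$ is bounded. The time reversal of $Y$ has the same form.

Let $J=[v_0,v_1]$ be an interval with endpoints close to those of $M(I)$; all constants are uniform in $J$. For a pair $w=(w^+,w^-)$ of bounded functions, set
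$$p_J(w)=\mathbb P(-g+w^-<Y<g-w^+\text{ on }J).$$
A number $w$ stands for the pair $(w,w)$. Thus $p_{M(I)}(w)$ is the probability that appears in the definition of $\Psi$.

In Lemmas 3 and 4, $a>0$ is small, $L=\log(1/a)$ and $t\in[L^{-2},L^2]$. There, the notations $\preceq$, $\widetilde O$ and "w.o.p." are understood with $1/a$ in place of $n$.

**Lemma 3.** *Let $v\in J$, $0<r\le v_1-v$ and $0<x\le1$.*

*(a) For all $t>0$, $|p_J(w)-p_J(w')|\le C\|w-w'\|_\infty$. Given $Y(v)$, the probability that $\sup_{[v+r,v_1]}(|Y|-g)\in[-x,x]$ is at most $Cx/\sqrt r$.*

*(b) Given $Y(v)$ with $|Y(v)|\ge g(v)-x$, the probability that $|Y|\le g+x$ on $[v,v+r]$ is $\preceq x/\sqrt r$.*

*(c) For every $v\in J$,*
$$\mathbb P\big(|Y|\le g+x\text{ on }J,\ |Y(v)|\ge g(v)-x\big)\preceq x\Big(1\wedge\frac{x}{\sqrt{v-v_0}}\Big)\Big(1\wedge\frac{x}{\sqrt{v_1-v}}\Big).$$

*(d) For fixed $t$ and $v$, $\mathbb P(|Y|<g\text{ on }J,\ Y(v)>g(v)-x)\ge cx^3$.*

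By (a), $G$ is Lipschitz, and it is immaterial whether the inequalities defining $p_J$ are strict.

**Lemma 4.** *(i) The function $\Psi$ is well defined, positive and continuous. For constant $w\in(0,a/2]$,*
$$p_{M(I)}(w)=G(t)-w\Psi(t)+\widetilde O(a^2).$$

*(ii) Suppose that $L\le a/\sqrt\delta\le L^3$. For a Brownian motion $W$, let $\xi^+(v)=W(v)-W(v+\delta)$ and $\xi^-(v)=W(v-\delta)-W(v)$. Then, w.o.p. with respect to $W$,*
$$p_J(\xi)=p_J(\kappa\sqrt\delta)+\widetilde O(a^2).$$

Let $\mathbb U_n$ be the empirical distribution function of the $U_i$. The last lemma is a conditional approximation of the type obtained by Csörgő et al. (2000).

**Lemma 5.** *Given data satisfying (F2), there are Brownian bridges $B^*$ and $B$ such that $\|B^*\circ\mathbb U_n-B\|_\infty\preceq n^{-1/2}$ w.o.p.*

We now prove the theorem. By (F1) and Taylor's formula, $\sqrt n(M_0-M)=Z+\widetilde O(n^{-1/2})$ on $I$, w.o.p. As $G$ is Lipschitz, $\|G_n-G\|_\infty\preceq n^{-1/2}$.

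Fix $t\in[1/\log n,\log n]$, and put $\delta=t/\sqrt n$ and $a=n^{-1/4}\log^2n$. These values meet the conditions of Lemma 4.

**First step: inversion.** Let $V_i=M(U_i)$. Let $\widehat H$ and $\widehat H^*$ be the empirical distribution functions of the $V_i$ and of their naive resample. With $k_0=\lfloor n\varepsilon\rfloor+1$ and $k_1=\lfloor n(1-\varepsilon)\rfloor+1$,
$$\{T^*_{n,0}\le t\}=\{|V^*_{(k)}-V_{(k)}|\le\delta\text{ for }k_0\le k\le k_1\}.$$
Define
$$E(J)=\{\widehat H(v-\delta)\le\widehat H^*(v)\le\widehat H(v+\delta)\text{ for all }v\in J\}.$$
Let $J^+$ and $J^-$ be obtained by moving both ends of $M(I)$ outwards, respectively inwards, by $n^{-1/2}\log^2n$. Under (F2), $V_{(k_0)}$ and $V_{(k_1)}$ are within $Cn^{-1/2}\log n$ of the ends of $M(I)$, and
$$E(J^+)\subset\{T^*_{n,0}\le t\}\subset E(J^-).\tag{4}$$
For the first inclusion, take $v=V_{(k)}+\delta$, and then let $v\uparrow V_{(k)}-\delta$. For the second, use the indices $k=n\widehat H(v-\delta)$ and $k=n\widehat H(v+\delta)+1$.

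**Second step: Gaussian approximation.** Near $M(I)$ we have $\widehat H=\mathbb U_n\circ H$. Also $\widehat H^*$ is distributed as $\mathbb U_n^*\circ\widehat H$, where $\mathbb U_n^*$ is an independent copy of $\mathbb U_n$. By (F1) and Lemma 5, conditionally on the data and w.o.p.,
$$\sqrt n(\widehat H^*-\widehat H)=\sqrt\rho\,Y+\widetilde O(n^{-1/2})\quad\text{on }J^+ .$$

Next, couple the empirical process of the $U_i$ with a bridge $W_0(x)-xW_0(1)$. Define a Brownian motion $W$ by $dW_0(H(v))=\sqrt{\rho(v)}\,dW(v)$. Since $\sqrt\rho$ is Lipschitz, integration by parts gives
$$\int_v^{v\pm\delta}\sqrt\rho\,dW=\sqrt{\rho(v)}\,\big(W(v\pm\delta)-W(v)\big)+O(\delta\sup|W|).$$
Therefore, w.o.p. and uniformly on $J^+$,
$$\sqrt n\big(\widehat H(v\pm\delta)-\widehat H(v)\big)=\pm\sqrt{\rho(v)}\,\big(g(v)-\xi^\pm(v)\big)+\widetilde O(n^{-1/2}).$$
Lemmas 3(a) and 4(ii) now give $\mathbb P^*(E(J^\pm))=p_{J^\pm}(\kappa\sqrt\delta)+\widetilde O(n^{-1/2})$, w.o.p.

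By (F3), a path counted in $p_{J^-}(\kappa\sqrt\delta)$ but not in $p_{J^+}(\kappa\sqrt\delta)$ satisfies $|Y|\ge g-Ca$ at an endpoint of $J^-$, outside a negligible event. By Lemma 3(c), the two probabilities differ by $\widetilde O(a^2)$. From (4) and Lemma 4(i) we obtain, w.o.p.,
$$G^*_{n,0}(t)=p_{M(I)}(\kappa\sqrt\delta)+\widetilde O(n^{-1/2})=G(t)-\kappa\sqrt t\,\Psi(t)n^{-1/4}+\widetilde O(n^{-1/2}).\tag{5}$$

**Third step: uniformity in $t$.** The function $G^*_{n,0}$ is monotone, and $p_{M(I)}(\kappa\sqrt\delta)$ is Lipschitz in $t$. A union bound over a grid of mesh $1/n$ therefore makes (5) uniform on $[1/\log n,\log n]$.

The Brownian small ball and tail bounds give $G(t)\le Ce^{-c/t^2}$ and $1-G(t)\le Ce^{-ct^2}$. By monotonicity and the first equality in (5), $G^*_{n,0}-G\preceq n^{-1/2}$ outside this range. For such $t$, write $t=(\log m)^{\pm1}$ with $m\ge n$ real, and apply Lemma 4(i) with $w=a/2=m^{-1/4}$. By the same two bounds, $\sqrt t\,\Psi(t)\le Cm^{-1/4}\log^Cm\preceq n^{-1/4}$. Thus $\sqrt t\,\Psi(t)$ is bounded, and the expansion holds for all $t>0$. ∎

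*Proof of Corollaries 1 and 2.* The function $G$ is continuous and strictly increasing on $(0,\infty)$ (see B.4), and $\Psi$ is continuous. By Theorem 2, $\nu$ lies w.o.p. between two deterministic numbers $t_n^\pm$ such that
$$G(t_n^\pm)=1-\eta+\kappa\sqrt{t_\eta}\,\Psi(t_\eta)n^{-1/4}+o(n^{-1/4}).$$
Up to a negligible term, $\mathbb P(T_n\le\nu)$ lies between $G_n(t_n^-)$ and $G_n(t_n^+)$. This proves Corollary 1.

Since $m^{-1/4}=2n^{-1/4}+O(1/n)$ for $m=\lfloor n/16\rfloor$, Theorem 2 gives $\|\overline G_n-G\|_\infty\le e_n$ w.o.p., with $e_n\preceq n^{-1/2}$ deterministic. Then $\overline\nu$ lies between the numbers $G^{-1}(1-\eta\pm e_n)$, and we conclude as before. ∎

### A.4 Proof of Theorem 3

Fix a data sequence for which (F2) and the bound of Theorem 2 hold for all large $n$. The limit of $n^{1/4}\Delta_n(0)$ follows from that bound. It suffices to show that, for every $t>0$ and every sequence $h=h_n>0$ tending to $0$,
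$$\liminf n^{1/4}\big(G(t)-G^*_{n,h}(t)\big)\ge\kappa\sqrt t\,\Psi(t).\tag{6}$$
Passing to subsequences, we may assume that $h$ stays in one of the three ranges below.

Couple $u_n$ with $B$ by (F1). Statements about the resample hold w.o.p. under $\mathbb P^*$. Let $I'$ be the set of $\alpha\in I$ at distance at least $2n^{-1/5}$ from the critical masses. For $\alpha\in I'$, both arguments of $M_h$ in (1) are at distance at least $n^{-1/5}$ from them; we call such masses *remote*. By (F3), $Z$ oscillates by $\widetilde O(n^{-1/10})$ on each component of $I\setminus I'$.

**Large bandwidths: $h\ge(\log n)/n$ if $d=1$, and $h\ge n^{-1/3}$ if $d=2$.** If $d=2$, pass to a further subsequence along which $\beta$ exists. By Theorem 1, the left-hand side of (6) is infinite.

**Small bandwidths: $h\le(\log n)/n$ if $d=1$, and $h\le n^{-1/2}\log^{-4}n$ if $d=2$.** We first show that $M_h-M_0=o(n^{-3/4})$ uniformly over remote masses $\alpha$.

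If $d=1$, then $z_0(\alpha)=Q^*(U_{(\lfloor n\alpha\rfloor+1)})$ is at distance at least $cn^{-2/5}$ from the critical values. So $\ell\le Cn^{1/5}$ between $z_0(\alpha)$ and $z_h(\alpha)$, and $|M_h-M_0|\le Chn^{1/5}=o(n^{-3/4})$.

If $d=2$, then by (3) the level $z=z_h(\alpha)$ is at distance at least $cn^{-1/5}/\log n$ from the critical values. Lemma 1, the symmetry of $K$ and (F2) give
$$|\widetilde F_h(z)-\widetilde F_0(z)|\le Ch^2n^{1/5}\log n+C\log n\sqrt{\frac{h\log n}{n}}+\frac{C\log^2n}{n}=:e_n=o(n^{-3/4}).$$
Hence $M_0(\alpha-2e_n)\le M_h(\alpha)\le M_0(\alpha+2e_n)$. By (F2) these two bounds differ by $O(e_n)$, which proves the claim.

It follows that $T^*_{n,h}\le t$ implies $\sup_{I'}|r^*_{n,0}|\le t'$, for some $t'=t+o(n^{-1/4})$. By (1) and (F2), $r^*_{n,0}=Z+\widetilde O(n^{-1/4})$ on $I$. Suppose that $\sup_{I'}|r^*_{n,0}|\le t'<T^*_{n,0}$. Then $\sup_I|Z|\le t+x$, and $|Z|\ge t-x$ at some critical mass, where $x=\widetilde O(n^{-1/10})$. By Lemma 3(c) this has probability $\widetilde O(n^{-3/10})$. Thus
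$$G^*_{n,h}(t)\le G^*_{n,0}(t')+o(n^{-1/4}),$$
and (6) follows from Theorem 2.

**Intermediate bandwidths: $d=2$ and $n^{-1/2}\log^{-4}n\le h\le n^{-1/3}$.** Let $\overline F=F_s*K_h$. For intervals $A$ of length $\widetilde O(n^{-1/2})$ near $Q^*(I)$, (F2) applied to the translates of $A$ gives
$$\widetilde F_h(A)=\overline F(A)+\widetilde O(n^{-3/4}).\tag{7}$$

For $\alpha\in I'$, let $A$ be the interval between $z_h(\alpha)$ and $z_h(\alpha+u_n(\alpha)/\sqrt n)$. Then $\widetilde F_h(A)=|u_n(\alpha)|/\sqrt n$. By (7) and the lower bound on $f_s$, $A$ has length $\widetilde O(n^{-1/2})$. The bound on $\ell'$ gives $\overline F(A)=F_s(A)(1+\widetilde O(hn^{1/5}))$. The corresponding volume is $\int_Af_s(z)z^{-1}dz$. Using (3), we get $r^*_{n,h}=Z+\widetilde O(n^{-2/15})$ on $I'$. Consequently
$$T^*_{n,h}\le t\ \Longrightarrow\ \sup_I|Z|\le t+\widetilde O(n^{-1/10}).\tag{8}$$

Now let $q=Q^*(\alpha_0)$ be the saddle value. Take $A=[q-r,q+r]$, with $r$ defined by $\lambda_f(q-r)-\lambda_f(q+r)=t/\sqrt n+1/n$. Then $r\asymp n^{-1/2}/\log n$ and $F_s(A)=qt/\sqrt n+O(1/n)$. By Lemma 1,
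$$F_s(A)-\overline F(A)=qcr\int K(v)\,\omega(hv/r)\,dv+O\big(r\sqrt{r+h}\big),\qquad \omega(y)=\int_{-1}^1\log\frac{|x+y|}{|x|}\,dx .$$
The function $\omega$ is even, with $\omega(0)=0$ and $\omega'(y)=\log|(1+y)/(1-y)|$. Hence $\omega(y)\ge1\wedge y^2$. Since $h/r\ge c\log^{-3}n$, (7) yields
$$\sqrt n\,\widetilde F_h(A)\le qt-c\log^{-7}n.$$

Apply Lemma 2, in which $\alpha_1=\alpha_0+\widetilde O(n^{-1/3})$. It shows that $T^*_{n,h}\le t$ also implies $Z(\alpha_0)\le t-c\log^{-7}n$. Together with (8) and Lemma 3(a), (d), this gives
$$G^*_{n,h}(t)\le G(t)+\widetilde O(n^{-1/10})-c\log^{-21}n .$$
The left-hand side of (6) is again infinite. ∎

## Appendix B. Technical Results

### B.1 Proof of Lemma 1

The lower bound follows from (2). As $f$ is Lipschitz and integrable, its positive upper level sets are compact, and the coarea formula gives smoothness at regular values.

Near $q$, use Morse's lemma and a partition of unity. Then $\ell$ is a smooth function plus the density, at $y$, of the image of $\chi(x)dx$ under a nondegenerate quadratic form. Here $\chi$ is smooth and compactly supported, with $\chi(0)>0$.

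For the form $|x|^2$, this density is $\frac12y^{d/2-1}\int_{|\theta|=1}\chi(\sqrt y\,\theta)\,d\theta$ for $y>0$, and zero for $y<0$. This settles extrema. For the form $x_1x_2$, the density is
$$\int_{|x|>\sqrt{|y|}}\big\{\chi(x,y/x)+\chi(y/x,x)\big\}\frac{dx}{|x|}.$$
Its derivative is $O(1/|y|)$. Replacing $y/x$ by $0$ changes it by $O(\sqrt{|y|})$, so it equals $2\chi(0)\log(1/|y|)+c_0+O(\sqrt{|y|})$.

If $d\ge3$, the Fourier transform of the image measure decays with exponent $d/2$, by stationary phase. It is integrable, so the density is continuous. ∎

### B.2 Proof of Proposition 2

For $R\ge1$, $\mathbb P(\sup_{[0,R]}|S|>y)\le CRe^{-cy^2}$. If $\sup_{[0,R]}|S|\le y$ and $\sup_{[0,R]}N\ge x+y$, then $\tau_x\le R$ and $|S(\tau_x)|\le y$. The second condition fails with probability at most $(x+y)/\sqrt R$. Taking $R=e^{cy^2/2}$ shows that $\tau_x$ is finite and proves the tail bound.

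Let $\theta_y$ be the hitting time of $y$ by $N$. It is independent of the stationary process $S$. Hence $(N(\theta_y+\cdot)-y,\ S(\theta_y+\cdot))$ has the law of $(N,S)$. Let $0\le y\le1$. Unless $S$ reaches $x$ on $[0,\theta_1]$, the variable $S(\tau_{x+y})$ equals the value of $S(\tau_x)$ for the shifted pair. The exceptional event has probability at most $\inf_{R\ge1}(R^{-1/2}+CRe^{-cx^2})\le Ce^{-c'x^2}$. By the tail bound and the Cauchy–Schwarz inequality,
$$|\mathbb E\,S(\tau_{x+y})-\mathbb E\,S(\tau_x)|\le Ce^{-cx^2}.$$
Summing these bounds gives the convergence and its rate.

For positivity, let $z\le x-1$ and $y=x-z$. Suppose that $S(\theta_y)\ge z$ or $S(\theta_{y-1})\ge z+1$. Then $\tau_x\le\theta_y$, so $N(\tau_x)\le y$ and $S(\tau_x)\ge z$. The pair $(S(\theta_{y-1}),S(\theta_y))$ has the law of $(S(0),S(\theta_1))$. Thus $S(\tau_x)$ stochastically dominates $(x-1)\wedge\max\{S(\theta_1),S(0)-1\}$. Letting $x\to\infty$,
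$$\kappa\ge\mathbb E\big(S(0)-S(\theta_1)-1\big)_+\ge\mathbb P(\theta_1\ge1)\,\mathbb E\big(\sqrt2N(1)-1\big)_+>0.68\times0.19>1/8 .\qquad∎$$

### B.3 Proof of Lemma 3

(a) We have $Y(v')=Y(v_0)\exp(\int_{v_0}^{v'}b)+Y^\circ(v')$, where $Y^\circ$ is independent of $Y(v_0)$. Given $Y^\circ$, the corridor confines $Y(v_0)$ to an interval whose endpoints are $C$-Lipschitz in $w$. The density of $Y(v_0)$ is bounded, which proves the first claim. For the second, decompose at time $v+r$ instead. The event confines $Y(v+r)$ to two intervals of length $Cx$, and its conditional density is at most $C/\sqrt r$.

(b) The distance from $Y$ to the nearer wall starts at most at $2x$. Until exit, it is a Brownian motion with a drift bounded by some $\mu_0\preceq1$. By comparison with the constant drift $\mu_0$, it stays positive for a time $r$ with probability at most $Cx(\mu_0+r^{-1/2})$.

(c) Condition on $Y(v)$, which has a bounded density. The past and the future are then independent, and (b) applies to each.

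(d) We may take $x$ small. With probability at least $cx$, $g(v)-Y(v)\in[x/2,x]$. By comparison with a constant drift, $Y$ then reaches $0$ or the end of $J$ before the wall with probability at least $cx$. From $0$, it stays in the corridor with probability bounded below. The same holds independently in reversed time. ∎

### B.4 Proof of Lemma 4

Let $\overline g=g+a$, and define
$$\varphi(v,y)=\mathbb P\big(|Y|<\overline g\text{ on }[v,v_1]\mid Y(v)=y\big),\qquad \phi(v,x)=\varphi(v,\overline g(v)-x),\qquad \psi(v)=\phi(v,a)/a .$$
The function $\varphi$ is even in $y$. By Lemma 3(b), $\psi(v)\preceq(v_1-v)^{-1/2}$. We first show that $\phi$ is nearly linear at the wall.

**Lemma 6.** *If $r=v_1-v\ge a^2$, $0\le x\le2a$ and $0\le\theta\le r/2$, then*
$$|\phi(v+\theta,x)-x\psi(v)|\preceq a(a+\sqrt\theta)/r.$$

*Proof.* We may assume that $b$ and $g$ are smooth. Indeed, mollifying them preserves their bounds, and $\varphi$ converges pointwise because, for an interior starting point, $\sup(|Y|-\overline g)$ has no atom at $0$.

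The function $\chi(v,y)=\varphi(v,\overline g(v)y)$ vanishes at $y=\pm1$ and solves
$$\chi_v+\frac{\chi_{yy}}{2\overline g^2}+\overline b\,y\chi_y=0,\qquad \overline b=b-\overline g'/\overline g=O(1).$$
Let $P_{v,u}$ extend a function on $[-1,1]$ by odd reflections at the endpoints, and convolve it with the Gaussian density of variance $\int_v^u\overline g^{-2}$. For $v<u<v_1$, Duhamel's formula reads
$$\chi(v,\cdot)=P_{v,u}\chi(u,\cdot)+\int_v^uP_{v,u'}\big[\overline b\,y\chi_y(u',\cdot)\big]du'.$$
For $\|k\|_\infty\le1$ and $v\le v'<u$, differentiation of the Gaussian kernel gives
$$|\partial_yP_{v,u}k|\preceq\frac1{\sqrt{u-v}},\qquad |\partial_yP_{v',u}k(y')-\partial_yP_{v,u}k(y)|\preceq\frac{|y-y'|+\sqrt{v'-v}}{u-v'} .$$

Put $m(v)=\|\chi_y(v,\cdot)\|_\infty$. The first bound gives
$$m(v)\le C_0(u-v)^{-1/2}+C_0\int_v^u(u'-v)^{-1/2}m(u')\,du',\qquad C_0\preceq1 .$$
Multiply by $\sqrt{u-v}$ and take the supremum over $u-v\le(2\pi C_0)^{-2}$. The integral term is absorbed by the left-hand side, whence $m(v)\preceq(v_1-v)^{-1/2}$.

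Now take $u=v+3r/4$, $e=a+\sqrt\theta$ and $|y-y'|\preceq a$. The two kernel bounds give
$$|\chi_y(v+\theta,y')-\chi_y(v,y)|\preceq\frac er+\frac1{\sqrt r}\Big(\sqrt\theta+\int_0^r\min\Big\{\frac1{\sqrt{u'}},\frac e{u'}\Big\}du'\Big)\preceq\frac er .$$
Since $\partial_x\phi=-\chi_y/\overline g$, we get $|\partial_x\phi(v+\theta,x)-\partial_x\phi(v,x')|\preceq e/r$ for $x,x'\in[0,2a]$. It remains to integrate from $\phi(\cdot,0)=0$. ∎

**First step: the mean.** We treat two cases together. Either $w$ is a constant $\mu\in[0,a/2]$, or $w$ is $\xi$ truncated to $[-a/2,a/2]$, taken independent of $Y$, and $\mu=\kappa\sqrt\delta$. As $a/\sqrt\delta\ge L$, the truncation is inactive on $J$ w.o.p.

Let $\sigma$ be the first time at which $|Y|\ge g-a$. Let $\tau\ge\sigma$ be the exit time from the corridor defined by $w$. The strong Markov property gives
$$p_J(-a)-\mathbb E\,p_J(w)=\mathbb E\big[\varphi(\tau,Y(\tau));\ \tau\le v_1\big].\tag{9}$$
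By Lemma 3(c), the event $\{\sigma=v_0\}$ contributes $\widetilde O(a^2)$.

Condition on the path up to $\sigma=v\in(v_0,v_1]$. We suppose that $Y(v)=g(v)-a$, the other side being symmetric. This conditioning does not affect the law of $w$. Let $\Gamma(v)$ be the resulting conditional value of the right-hand side of (9), and put $r=v_1-v$. We claim that
$$|\Gamma(v)-(a+\mu)\psi(v)|\preceq1\wedge(a^2/r).\tag{10}$$
This is trivial if $r<a^2$, so let $r\ge a^2$.

Put $D(u)=Y(v+u)-g(v+u)+a$. Let $\zeta$ be the minimum of $r/2$ and the exit time of $D$ from $(-\min g,2a)$, and let $E=\{D(\zeta)=2a\}$. Up to time $\zeta$, the lower wall is not reached and the drift of $D$ is $\preceq1$.

Let $\mathbb P_0$ be the law under which $D$ is a standard Brownian motion independent of $w$. Then $\mathbb P_0(\zeta\ge u)\le2a/\sqrt u$. Together with the gambler's ruin formula, this gives
$$\mathbb E_0\sqrt\zeta+\mathbb E_0\zeta\preceq a,\qquad \mathbb P_0(E^c)\preceq a/\sqrt r .$$
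Let $\mathcal L$ be the Girsanov density of the true law of $D$ stopped at $\zeta$. By the Burkholder–Davis–Gundy inequality,
$$\mathbb E_0|\mathcal L-1|\le2\,\mathbb E_0|\log\mathcal L|\preceq\mathbb E_0\sqrt\zeta+\mathbb E_0\zeta\preceq a.\tag{11}$$
We split $\Gamma(v)$ into three parts.

1. On $\{\tau>v+r/2\}$, the contribution is the probability that $v+r/2<\tau\le v_1$ and $|Y|<\overline g$ throughout. This requires survival until $v+r/4$, and then $\sup_{[v+r/2,v_1]}(|Y|-g)\in[-a,a]$. By Lemma 3(a), (b), it is $\preceq a^2/r$.

2. On $E^c\cap\{\tau\le v+r/2\}$, the integrand is $\preceq a/\sqrt r$ by Lemma 3(b). By (11), so is the probability of $E^c$. The contribution is $\preceq a^2/r$.

3. On $E$ we have $\tau=v+\theta$, where $\theta=\inf\{u:D(u)+w^+(v+u)\ge a\}\le\zeta$. The integrand equals $\phi(v+\theta,a+w^+(v+\theta))$, which is $\preceq a/\sqrt r$. By (11) and Lemma 6, the contribution is
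$$\psi(v)\,\mathbb E_0\big[a+w^+(v+\theta);E\big]+\widetilde O(a^2/r).$$

The last expectation equals $a+\mu+\widetilde O(a^2/\sqrt r)$. This is clear for constant $w$. In the other case, on $E$ and when the truncation is inactive, Brownian scaling identifies $w^+(v+\theta)$ with $\sqrt\delta\,S(\tau_x)$, where $x=a/\sqrt\delta\in[L,L^3]$. By Proposition 2, both $\mathbb E[|S(\tau_x)|;|S(\tau_x)|>x]$ and $\mathbb E\,S(\tau_x)-\kappa$ are negligible. Removing the restriction to $E$ therefore costs $O(a\,\mathbb P_0(E^c))$, up to a negligible term. This proves (10).

We now integrate (10) over the law of $\sigma$. For $r\ge a^2$ we have $\mathbb P(v_1-r\le\sigma\le v_1)\preceq r$. Indeed, outside a negligible set, this event implies the one in Lemma 3(c) with $v=v_1$ and $x=L^3\sqrt r$, and the bound is trivial if $x>1$. Summing over dyadic values of $r$, we obtain
$$\mathbb E\,p_J(w)=p_J(-a)-(a+\mu)\Psi_a+\widetilde O(a^2),\qquad \Psi_a=\mathbb E[\psi(\sigma);\,v_0<\sigma\le v_1].\tag{12}$$
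The number $\Psi_a$ does not depend on $w$.

**Second step: assertion (i).** Take $J=M(I)$ and put $\Theta(w)=(p_J(0)-p_J(w))/w$. Applying (12) with $a=2w$ gives
$$|\Theta(w')-\Theta(w)|\le Cw\log^C(1/w)\quad\text{for }w/2\le w'\le w.$$
The condition on $t$ persists as $w$ decreases. Summing over dyadic scales, we find that $\Theta(w)$ has a limit $\Psi(t)$, and that $|\Theta(w)-\Psi(t)|\le Cw\log^C(1/w)$. The convergence is locally uniform in $t$, so $\Psi$ is continuous.

Gaussian measures are log-concave, so $\log G$ is concave on $(0,\infty)$. It is negative and tends to $0$ at infinity. Hence $G$ is strictly increasing, with positive left derivative. As $p_J(w)\le G(t-cw)$, we get $\Psi(t)>0$.

**Third step: assertion (ii).** Let $w$ be the truncation of $\xi$. Comparing the two cases of (12) gives $\mathbb E\,p_J(w)=p_J(\kappa\sqrt\delta)+\widetilde O(a^2)$.

The variable $p_J(w)$ is a function of the independent increment paths of $W$ on the blocks $[k\delta,(k+1)\delta]$ that meet $[v_0-\delta,v_1+\delta]$. Changing block $k$ alters $w$ only within distance $3\delta$ of the point $v^{(k)}\in J$ nearest to $k\delta$. A path of $Y$ that lies in just one of the two corridors satisfies $|Y|\le g+a$ on $J$. Outside a negligible event, it also satisfies $|Y(v^{(k)})|\ge g(v^{(k)})-Ca$. By Lemma 3(c), the largest possible changes $c_k$ of $p_J(w)$ obey
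$$\sum_kc_k^2\preceq a^4\Big(1+\sum_{1\le j\le C/\delta}\frac{a^2}{j\delta}\Big)\preceq a^4 .$$
The inequality of McDiarmid (1989) bounds the probability of a deviation $x$ from the mean by $2\exp(-2x^2/\sum_kc_k^2)$. Hence $p_J(w)-\mathbb E\,p_J(w)\preceq a^2$ w.o.p. Since $w=\xi$ on $J$ w.o.p., the proof is complete. ∎

### B.5 Proof of Lemma 5

Construct $B(x)$ and $B^*(\mathbb U_n(x))$ at dyadic points by Lévy's midpoint method, using the same standard normal variable $\gamma_A$ for both on each dyadic interval $A$. Stop when the intervals have length of order $(\log^4n)/n$.

Let $m_A$ be the empirical mass of $A$, and let $\pi_A$ be the fraction of this mass in the left half of $A$. By (F2), both $m_A/|A|-1$ and $\pi_A-1/2$ are $O(\log n/\sqrt{n|A|})$.

At the midpoint of $A$, the process $B$ equals the average of its two endpoint values plus $\frac12\sqrt{|A|}\,\gamma_A$. The process $B^*\circ\mathbb U_n$ equals the average of its endpoint values with weights $1-\pi_A$ and $\pi_A$, plus $\sqrt{\pi_A(1-\pi_A)m_A}\,\gamma_A$.

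W.o.p., (F3) holds and all the $|\gamma_A|$ are at most $\log n$. Each generation then increases the maximal discrepancy by at most $Cn^{-1/2}\log^2n$, and there are $O(\log n)$ generations. Complete both paths by independent Brownian bridges. By (F3), their oscillations on the intervals of the last generation are $\widetilde O(n^{-1/2})$. ∎
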